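\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ns}{\mathcal{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cp}[1]{[\![#1]\!]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Group-Sparse Regularized CP Decomposition of Arbitrary Incomplete Tensors:
Optimal Recovery Error Bounds without Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

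\begin{abstract}
The group-sparse regularized CP model estimates the rank, the factors and the
missing entries of a tensor in one optimization problem. However, its known error
bound, due to Chen, Bai, Wei and Wang, requires bounded entries and factors, concerns
a discretized version of the model, and loses a logarithm of the dimensions. We
remove all three restrictions. Let an arbitrary $n_1\times\dots\times n_N$ tensor of
unknown CP rank $r$ be observed at $l$ random positions on average, under Gaussian
noise of variance $\sigma^2$, and put $\hat N=\sum_jn_j-N+1$. We prove that, with high
probability, every global solution of the continuous model has mean squared error
$O(\sigma^2r\hat N\ln N/l)$ outside a fraction $O(r\hat N\ln N/l)$ of the entries. The
constants are absolute and explicit. Neither the bound nor the regularization
parameter depends on the magnitude, coherence or conditioning of the tensor. For each
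fixed order, we show that no estimator can improve the order of the error or of the
exceptional fraction. For bounded tensors, the resulting bound on the full mean
squared error is smaller than the earlier one for all values of the parameters.
Moreover, the analysis covers nonuniform sampling, approximately low-rank tensors,
sub-Gaussian noise and, with a bounded loss, symmetric noise without moments together
with adversarial outliers.
\end{abstract}

\section{Introduction}
Estimating a tensor from a noisy sample of its entries is a basic task in
chemometrics, signal processing and machine learning. The CANDECOMP/PARAFAC (CP)
format is the natural model when the rank-one components have a physical meaning.
Let $\X^*\in\mathbb R^{n_1\times\dots\times n_N}$ have $P=n_1\cdots n_N$ entries and
unknown CP rank $r$. We observe
\begin{equation}\label{obs}
 \Y_i=\X^*_i+\Ns_i,\qquad i\in\Omega,
\end{equation}
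where $\Ns$ is noise and $\Omega$ contains each multi-index independently with
probability $\rho=l/P$. A rank-one tensor has $\hat N=\sum_jn_j-N+1$ free parameters,
so one hopes for an error proportional to $r\hat N/l$.

To handle the unknown rank, Wang et al.\ \cite{WBCZ} normalized the columns of all
factor matrices but one and penalized the number of nonzero columns of the remaining
one. Recently, Chen et al.\ \cite{CBWW} extended this model to incomplete tensors and
analyzed it by the coding method of Soni et al.\ \cite{SJHG} and Jain et al.\
\cite{JGH}. Under Gaussian noise of variance $\sigma^2$, their main result
\cite[Theorem 4.2]{CBWW} reads
\begin{equation}\label{old}
 \frac{\E\|\widehat\X-\X^*\|^2}{P}\le(24\sigma^2+64L^2)\,\Gamma\,\frac{r\hat N+R}{l}
 +\frac{64L^2\ln l}{l}+\frac{3L^2}{2l^{2/N}},
\end{equation}
where $R\ge r$ is the initial rank and
$\Gamma=\ln\big(n_{\max}^2(2R(2^N-1)+1)\big)$. Here $L$ bounds the entries of $\X^*$
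and of its last factor matrix. The estimator searches a finite grid of factors under
the constraint $\|\X\|_\infty\le2L$, and its regularization parameter grows with
$L^2$. Thus \eqref{old} does not cover the continuous model that is actually solved,
and it becomes weaker as the signal becomes stronger.

Other guarantees for CP completion also restrict the true tensor. Cai et al.\
\cite{CLPC} treated incoherent, well-conditioned tensors of known rank. Ghadermarzy
et al.\ \cite{GPY} and L\'opez et al.\ \cite{LLLPD} treated bounded tensors, with sample
sizes superlinear in the general CP rank. Rates without logarithmic factors were
obtained by Klopp \cite{Klopp} for bounded matrices, and by Zhou and Zhu \cite{ZZ} for
the bounded low-rank mean of a Bernoulli or Poisson tensor. The sign-pattern counts
of Srebro et al.\ \cite{SAJ} and the covering bounds of Zhang and Kileel \cite{ZK}
need no bound on the factors, but lose a logarithm of the ambient dimension.

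On the other hand, with no restriction at all, some entries cannot be recovered: a
rank-one tensor may consist of one unobserved spike. Kelner et al.\ \cite{KLLST}
therefore proposed to recover most of the entries. Their polynomial-time algorithm
completes any $n\times n$ matrix of rank $r$ on $99\%$ of its rows and columns from
$n^{1+o(1)}r$ samples. Its error is bounded by the Frobenius norm of the whole noise
matrix, which for independent noise gives a mean squared error of order $\sigma^2$.
For linear models, Mourtada et al.\ \cite{MVZ} showed that truncated least squares
attains the parametric rate, with no logarithm, under every design. Their proof uses
leverage scores, which are not directly available for the nonlinear set of low-rank
tensors.

This leads to the following question. Does the continuous group-sparse model recover
an arbitrary low-rank tensor at the rate $\sigma^2r\hat N/l$, apart from the unavoidable
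number of exceptional entries?

We answer it affirmatively. Put $D=\hat N\ln(3N)$ and take the regularization parameter
$\lambda=5\sigma^2D$. With probability at least $1-6e^{-t}$, every global solution
$\widehat\X$ has a set $\mathbb S$ of indices such that
\begin{equation}\label{new}
 \frac{|\mathbb S|}{P}\le\frac{8(rD+t)}{l},\qquad
 \frac1P\sum_{i\notin\mathbb S}(\widehat\X_i-\X^*_i)^2\le\frac{80\sigma^2(rD+t)}{l}.
\end{equation}
In place of covering numbers, the proof lifts a tensor to a vector of monomials in its
entries. The lifts of low-rank tensors span a small linear space, on which suprema
can be bounded by traces. Related dimension counts were used by R\'onyai et al.\
\cite{RBG} for zero patterns of polynomials, and by Barvinok \cite{Bar} and Dartois and
McKenna \cite{DM} for maxima of polynomials and norms of random tensors. We combine the
lift with a many-point version of the leave-one-out argument of \cite{FW,CLMMPS,MVZ}.
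To our knowledge, the resulting sampling inequality (Lemma~\ref{sampling}) and the
bound \eqref{new} are new.

\subsection{Contributions}
Relative to \cite{CBWW}, we obtain the following results.

$\bullet$ We prove \eqref{new} for every tensor of CP rank $r$ and every $R\ge r$, with no
grid and no entrywise constraint (Theorem~\ref{gauss}). We also prove an oracle
inequality under unequal sampling probabilities and give a condition for exact rank
estimation. If $\|\X^*\|_\infty\le L$, then clipping the solution improves \eqref{old} for
all values of the parameters, with $\ln(3N)$ in place of $\Gamma$
(Corollary~\ref{bounded}).

$\bullet$ We establish a bound for general losses and noise (Theorem~\ref{general}). It
gives the same rate for sub-Gaussian noise. With a bounded loss, it also allows
symmetric noise with arbitrary tails and adversarial outliers
(Corollary~\ref{examples}).

$\bullet$ We prove a minimax lower bound that matches the upper bound at every error
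threshold, for each fixed order. We also show that the factor $\ln N$ cannot be removed
in general (Theorem~\ref{lower}).

\subsection{Organization}
Section 2 fixes notation, and Section 3 states the model. The error bounds are proved
in Section 4 and their optimality in Section 5. Section 6 concludes. Two proofs are
placed in the appendices.

\section{Preliminaries}
We write tensors in calligraphic type, and matrices and vectors in bold. Throughout,
$N\ge2$, all $n_j\ge2$, $n_{\max}=\max_jn_j$ and $\I=[n_1]\times\dots\times[n_N]$. The
Frobenius or Euclidean norm is $\|\cdot\|$, the largest absolute entry is
$\|\cdot\|_\infty$, and $\X_\Omega$ is the restriction of $\X$ to $\Omega$. For
$\A=(\A^{(1)},\dots,\A^{(N)})$, where $\A^{(j)}\in\mathbb R^{n_j\times R}$ has columns
$\mathbf a^{(j)}_c$, put
$\cp\A=\sum_{c=1}^R\mathbf a^{(1)}_c\circ\dots\circ\mathbf a^{(N)}_c$. The number of
nonzero columns of a matrix is $\|\cdot\|_{2,0}$. The set of real tensors of CP rank at
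most $k$ is $\T_k$, with $\T_0=\{0\}$. Suprema over $\T_k$ are taken of functions
continuous in $\X$, so they are measurable.

\begin{definition}[Saturated error]
Let $\rho_i$ be the probability that $i\in\Omega$, and let $\phi(u)=u^2/(1+u^2)$. For
$b>0$, put
\[
 d_b(\X)=\sum_{i\in\I}\rho_i\,\phi\Big(\frac{\X_i-\X_i^*}{b}\Big).
\]
The sampling is \emph{uniform} if $\rho_i=\rho=l/P>0$ for all $i$.
\end{definition}

\begin{lemma}\label{convert}
Let the sampling be uniform, $\Delta=\X-\X^*$ and $\mathbb S=\{i:|\Delta_i|>b\}$. Then, for
every $h>0$,
\[
 \frac{|\mathbb S|}P\le\frac{2d_b(\X)}l,\qquad
 \frac1P\sum_{i\notin\mathbb S}\Delta_i^2\le\frac{2b^2d_b(\X)}l,\qquad
 \frac1P\sum_{i\in\I}\min\{\Delta_i^2,h^2\}\le\frac{(b^2+h^2)d_b(\X)}l .
\]
\end{lemma}
\begin{proof}
We have $\phi(\Delta_i/b)=\Delta_i^2/(b^2+\Delta_i^2)$. This is at least $1/2$ on $\mathbb S$
and at least $\Delta_i^2/(2b^2)$ off $\mathbb S$. It is everywhere at least
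$\min\{\Delta_i^2,h^2\}/(b^2+h^2)$.
\end{proof}

\begin{definition}[Hilbert function]
$H_k(s)$ is the dimension of the space of functions on $\T_k$ that are restrictions of
polynomials of degree at most $s$ in the tensor entries.
\end{definition}

\begin{definition}[Hermite polynomials]\label{hermite}
The polynomials $\mathrm{He}_m$ are defined by
$\sum_{m\ge0}\mathrm{He}_m(g)y^m/m!=e^{gy-y^2/2}$ for $g,y\in\mathbb R$. For standard normal
$g$ they are orthogonal, and $\E\,\mathrm{He}_m(g)^2=m!$.
\end{definition}

\section{The group-sparse CP model for incomplete tensors}
Let $\ell(y,x)$ be a real measurable loss, continuous in $x$, and put
$F(\X)=\sum_{i\in\Omega}\ell(\Y_i,\X_i)$. We consider
\begin{equation}\label{model}
 \min_{\A}\ G(\A):=F(\cp\A)+\lambda\|\A^{(N)}\|_{2,0}\quad\text{s.t.}\quad
 \|\mathbf a_c^{(j)}\|=1,\ \ j\in[N-1],\ c\in[R].
\end{equation}
For $\ell(y,x)=\frac12(y-x)^2$, this is the continuous model proposed in \cite{CBWW}.
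Every feasible $\A$ satisfies $\rank\cp\A\le\|\A^{(N)}\|_{2,0}$. Conversely, as observed in
\cite{WBCZ}, every $\X\in\T_R$ has a feasible representation with equality. Indeed, one
normalizes a shortest decomposition, and pads it with zero columns in $\A^{(N)}$ and
unit columns in the other factors.

The minimum in \eqref{model} need not be attained, so we use two weaker notions of
solution. A \emph{$\delta$-solution} is a feasible $\A$ with $G(\A)\le\inf G+\delta$. When
$r=\rank\X^*\le R$, the \emph{level set} is
\[
 \mathbb L=\{\A\text{ feasible}:\ G(\A)\le F(\X^*)+\lambda r\}.
\]
It is nonempty and contains every global solution. In statements about expectations,
the chosen solution is assumed to be measurable.

\begin{remark}
Constraints such as nonnegativity may be added to \eqref{model}. If a shortest
representation of $\X^*$ satisfies them, the global solutions still belong to $\mathbb L$,
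and our bounds for $\mathbb L$ apply.
\end{remark}

\section{Error bound}
We first treat a general loss, and then derive smaller constants for least squares
under Gaussian noise.

\subsection{Assumptions}
The tensor $\X^*$ is fixed and arbitrary. The assumptions concern only the sampling,
the noise and the loss.

\textbf{(i)} The indicators $\omega_i=\mathbf 1\{i\in\Omega\}$ are independent, with means
$\rho_i\in[0,1]$. These means need not be known.

\textbf{(ii)} The variables $\Y_i$, $i\in\I$, are independent, and independent of $\Omega$.

\textbf{(iii)} Put $\psi_i(u)=\ell(\Y_i,\X_i^*+bu)-\ell(\Y_i,\X_i^*)$. There are constants
$b,\eta>0$ and $\epsilon\in(0,1]$, and integrable functions $a_i,v_i$ of $\Y_i$, such that
$\E a_i=0$, $\E v_i\ge\epsilon$ and
\begin{equation}\label{Q}
 e^{-\eta\psi_i(u)}\le1+\frac{a_iu-v_iu^2}{1+u^2}\qquad\text{for all }u\in\mathbb R .
\end{equation}

Taking expectations in \eqref{Q} gives $\E e^{-\eta\psi_i(u)}\le1-\epsilon\phi(u)$. For a
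negative log-likelihood and $\eta=1/2$, the left side is the Hellinger affinity. Thus
(iii) is a pathwise form of Hellinger separation. It is verified for two noise classes
in Appendix~\ref{appA}.

\subsection{Analysis of error bound under general noise}
For $0<\tau<1$ and $k\ge0$, define
\[
 \Lambda_k(\tau)=\frac{N^{-k}}{1-\tau}\Big(\frac N{1-\tau}\Big)^{k\hat N}.
\]
Since $\sum_kN^{-k}\le2$, we have
\begin{equation}\label{sumk}
 \sum_{k\ge0}\Lambda_k(\tau)\exp\Big(-k\hat N\ln\frac N{1-\tau}\Big)\le\frac2{1-\tau}.
\end{equation}

\begin{lemma}\label{hilbert}
For all $k\ge0$ and $0<\tau<1$, $\ \sum_{s\ge0}\tau^sH_k(s)\le\Lambda_k(\tau)$.
\end{lemma}
\begin{proof}
The map $\X=\sum_{c=1}^k\mathbf a_c^{(1)}\circ\dots\circ\mathbf a_c^{(N)}$ is onto $\T_k$.
Substitute it into a monomial of degree $s$ in the entries of $\X$. The result is a
linear combination of monomials in the factor entries. For each of these there are
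$s_1+\dots+s_k=s$ such that it has degree $s_c$ in every one of
$\mathbf a_c^{(1)},\dots,\mathbf a_c^{(N)}$. For given $(s_c)$, the number of such monomials
is $\prod_cg(s_c)$, where $g(s)=\prod_j\binom{m_j+s}{s}$ and $m_j=n_j-1$. Hence
\[
 H_k(s)\le\sum_{s_1+\dots+s_k\le s}\ \prod_{c=1}^kg(s_c),\qquad
 \sum_s\tau^sH_k(s)\le\frac1{1-\tau}\Big(\sum_s\tau^sg(s)\Big)^k .
\]
Put $M=\sum_jm_j=\hat N-1$. Then
\[
 g(s)=\prod_j\frac{(s+1)\cdots(s+m_j)}{m_j!}\le\frac{(s+1)\cdots(s+M)}{\prod_jm_j!}
 =\frac{M!}{\prod_jm_j!}\binom{M+s}s\le N^M\binom{M+s}s .
\]
Therefore $\sum_s\tau^sg(s)\le N^{\hat N-1}(1-\tau)^{-\hat N}$, which gives the claim.
\end{proof}

All our probabilistic estimates come from the following trace inequality.

\begin{lemma}\label{trace}
Let $\mathbf f=(f_\nu)$ be a finite vector of polynomials in the entries of $\X$, one of
which is the constant $1$, and let $\deg f_\nu\le s_\nu$ for integers $s_\nu\ge0$. Let $\W$
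be an integrable random positive semidefinite matrix with
$\E\W\preceq\diag(\tau^{s_\nu})$. Then
\[
 \E\sup_{\X\in\T_k}\frac{\mathbf f(\X)^T\W\mathbf f(\X)}{\|\mathbf f(\X)\|^2}\le\Lambda_k(\tau).
\]
\end{lemma}
\begin{proof}
Let $\mathbb V_s$ be the span of the vectors $(f_\nu(\X))_{\nu:s_\nu=s}$, $\X\in\T_k$. Since
row rank equals column rank, $\dim\mathbb V_s$ is the dimension of the span of the
corresponding functions $f_\nu|_{\T_k}$. So $\dim\mathbb V_s\le H_k(s)$. Let $\Pi$ be the
orthogonal projector onto $\bigoplus_s\mathbb V_s$. It is deterministic and block
diagonal, and its range contains $\mathbf f(\X)$ for every $\X\in\T_k$. A unit vector
$\mathbf e$ in this range extends to an orthonormal basis of the range, so $\W\succeq0$
gives $\mathbf e^T\W\mathbf e\le\tr(\Pi\W)$. Finally,
\[
 \E\tr(\Pi\W)\le\tr\big(\Pi\diag(\tau^{s_\nu})\big)=\sum_s\tau^s\dim\mathbb V_s\le\Lambda_k(\tau)
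\]
by Lemma~\ref{hilbert}.
\end{proof}

\begin{theorem}\label{general}
Suppose that (i)--(iii) hold. Put $D_\epsilon=\hat N\ln(8N/\epsilon)$ and let
$\lambda\ge2D_\epsilon/\eta$. There is a random variable $Z$ with $\E e^Z\le16/\epsilon$ such
that every feasible $\A$ satisfies
\begin{equation}\label{pathgen}
 \frac\epsilon{10}\,d_b(\cp\A)\le\frac\eta2\big(G(\A)-F(\X^*)\big)+Z .
\end{equation}
In particular, if $\widehat\X=\cp{\widehat\A}$ for a $\delta$-solution $\widehat\A$, then
\[
 \E\,d_b(\widehat\X)\le\frac{5\eta}\epsilon\inf_{\X\in\T_R}
 \Big\{\E\big[F(\X)-F(\X^*)\big]+\lambda\rank\X+\delta\Big\}+\frac{10}\epsilon\ln\frac{16}\epsilon .
\]
\end{theorem}
\begin{proof}
Write $u_i=(\X_i-\X_i^*)/b$ and $\tau=1-\epsilon/8$. Let $\Omega'$ be a copy of $\Omega$,
independent of $(\Omega,\Y)$, and condition on $\mathbb U=\Omega\cup\Omega'$. The variables
$\omega_i$ and $\Y_i$, $i\in\mathbb U$, remain independent, and
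$\E[\omega_i\mid\mathbb U]=1/(2-\rho_i)\ge1/2$. For $i\in\mathbb U$, set
\[
 \W_i=\begin{pmatrix}1&\omega_ia_i/4\\ \omega_ia_i/4&1-\omega_iv_i/2+\epsilon/8\end{pmatrix}.
\]
We use \eqref{Q}, the bound $1+y\ge e^{4y/5}$ for $0\le y\le1/4$, and the
arithmetic--geometric mean inequality. For every real $u$,
\begin{equation}\label{amgm}
\begin{split}
 \frac{(1,u)\W_i(1,u)^T}{1+u^2}
 &=\frac12\Big(1+\omega_i\frac{a_iu-v_iu^2}{1+u^2}\Big)+\frac12\Big(1+\frac\epsilon4\phi(u)\Big)\\
 &\ge\exp\Big(-\frac\eta2\omega_i\psi_i(u)+\frac\epsilon{10}\phi(u)\Big).
\end{split}
\end{equation}
In particular, $\W_i\succeq0$. Moreover, $\E[\W_i\mid\mathbb U]=\diag(1,w_i)$ with
$0\le w_i\le1-\epsilon/4+\epsilon/8=\tau$.

Take the Kronecker products $\mathbf f=\bigotimes_{i\in\mathbb U}(1,u_i)^T$ and
$\W=\bigotimes_{i\in\mathbb U}\W_i$. The coordinates of $\mathbf f$ are
$f_J=\prod_{i\in J}u_i$ for $J\subseteq\mathbb U$, of degree $|J|$. By independence,
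\[
 \E[\W\mid\mathbb U]=\diag\Big(\prod_{i\in J}w_i\Big)\preceq\diag(\tau^{|J|}).
\]
Multiply \eqref{amgm} over $i\in\mathbb U$, apply Lemma~\ref{trace} conditionally, and use
$\Omega'\subseteq\mathbb U$. This gives
\[
 \E\sup_{\X\in\T_k}\exp\Big(\frac\epsilon{10}\sum_{i\in\Omega'}\phi(u_i)
 -\frac\eta2\big(F(\X)-F(\X^*)\big)\Big)\le\Lambda_k(\tau).
\]
By Jensen's inequality in $\Omega'$, the bound remains true when
$\sum_{i\in\Omega'}\phi(u_i)$ is replaced by its mean $d_b(\X)$. Define
\[
 Z=\sup_{k\ge0}\ \sup_{\X\in\T_k}\Big\{\frac\epsilon{10}d_b(\X)
 -\frac\eta2\big(F(\X)-F(\X^*)\big)-kD_\epsilon\Big\}.
\]
Bounding the supremum over $k$ by a sum and using \eqref{sumk}, we get
$\E e^Z\le16/\epsilon$. Inequality \eqref{pathgen} follows by taking $\X=\cp\A$ and
$k=\|\A^{(N)}\|_{2,0}$, since $D_\epsilon\le\eta\lambda/2$. Finally,
$G(\widehat\A)\le F(\X)+\lambda\rank\X+\delta$ for every $\X\in\T_R$, and
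$\E Z\le\ln(16/\epsilon)$. This proves the last claim.
\end{proof}

\begin{corollary}\label{examples}
Suppose that (i), (ii) and \eqref{obs} hold, that $r=\rank\X^*\le R$, and that $t>0$.

\textbf{(a)} Assume $\E\Ns_i=0$ and $\E\exp(\Ns_i^2/4\sigma^2)\le2$ for all $i$. Take
$\ell(y,x)=\frac12(y-x)^2$ and $\lambda=64\sigma^2\hat N\ln(64N)$. With probability at least
$1-128e^{-t}$, every $\A\in\mathbb L$ satisfies
\[
 d_{4\sigma}(\cp\A)\le80\big(r\hat N\ln(64N)+t\big).
\]

\textbf{(b)} Assume only that each $\Ns_i$ is symmetric and that
$\Pr(|\Ns_i|\le\sigma)\ge3/4$. Let an adversary who sees all the data replace at most $o$
observed values by arbitrary numbers. Form \eqref{model} and $\mathbb L$ from the altered
data, with $\ell(y,x)=\phi((y-x)/10\sigma)$ and $\lambda=16\hat N\ln(320N)$. With probability
at least $1-640e^{-t}$, every $\A\in\mathbb L$ satisfies
\[
 d_{10\sigma}(\cp\A)\le400\big(r\hat N\ln(320N)+t\big)+50\,o .
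\]
\end{corollary}
The proof is given in Appendix~\ref{appA}. Under uniform sampling, Lemma~\ref{convert}
turns both conclusions into bounds of the form \eqref{new}.

\subsection{Analysis of error bound under Gaussian noise}
The next lemma says that a low-rank tensor close to $\X^*$ on the sample is close to
$\X^*$ on most entries, however large its remaining entries may be.

\begin{lemma}\label{sampling}
Suppose that (i) holds. For all $b>0$, $k\ge0$ and $0<\tau<1$,
\[
 \E\sup_{\X\in\T_k}\exp\Big(\ln(1+\tau)\,d_b(\X)-\frac{\|(\X-\X^*)_\Omega\|^2}{b^2}\Big)
 \le\Lambda_k(\tau).
\]
\end{lemma}
\begin{proof}
Write $u_i=(\X_i-\X_i^*)/b$. For every $J\subseteq\I$, put
\[
 T_J=\sup_{\X\in\T_k}\ \prod_{i\in J}\phi(u_i)\prod_{i\in\Omega\setminus J}\frac1{1+u_i^2}.
\]
First fix $\Omega$, and let $f_J=\prod_{i\in J}u_i$ for $J\subseteq\Omega$. Then
$\|\mathbf f\|^2=\prod_{i\in\Omega}(1+u_i^2)$ and $T_J=\sup_{\T_k}f_J^2/\|\mathbf f\|^2$. Apply
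Lemma~\ref{trace} to $\W=2^{|\Omega|}\tau^{|J|}\mathbf e_J\mathbf e_J^T$, where $J$ is a uniformly
random subset of $\Omega$ and $\mathbf e_J$ is the corresponding coordinate vector. We
obtain, for every $\Omega$,
\[
 \sum_{J\subseteq\I}\mathbf 1\{J\subseteq\Omega\}\,\tau^{|J|}\,T_J\le\Lambda_k(\tau).
\]
Now let $\Omega$ be random. The variable $T_J$ depends only on $\Omega\setminus J$, so it is
independent of the event $\{J\subseteq\Omega\}$. Taking expectations gives
\[
 \E\sum_{J\subseteq\I}T_J\prod_{i\in J}(\tau\rho_i)\le\Lambda_k(\tau).
\]
For each $\X\in\T_k$, the sum under the expectation is at least
\[
 \sum_{J\subseteq\I}\ \prod_{i\in J}\big(\tau\rho_i\phi(u_i)\big)\prod_{i\in\Omega}\frac1{1+u_i^2}
 =\prod_{i\in\I}\big(1+\tau\rho_i\phi(u_i)\big)\prod_{i\in\Omega}\frac1{1+u_i^2}.
\]
It remains to use $1+\tau y\ge(1+\tau)^y$ for $0\le y\le1$, and $1+u^2\le e^{u^2}$.
\end{proof}

\begin{lemma}\label{noise}
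Let $\Ns_i\sim N(0,\sigma_i^2)$ be independent and independent of $\Omega$, where
$0\le\sigma_i\le\sigma$ and $\sigma>0$. Fix $\kappa>0$ and write $u_i=\kappa(\X_i-\X_i^*)$.
For all $k\ge0$ and $0<\tau<1$,
\[
 \E\sup_{\X\in\T_k}\exp\sum_{i\in\Omega}\Big(\frac{2\sqrt\tau}\sigma\Ns_iu_i-(1+\tau)u_i^2\Big)
 \le\Lambda_k(\tau).
\]
\end{lemma}
\begin{proof}
Condition on $\Omega$. Write $\Ns_i=\sigma_ig_i$ with independent standard normal $g_i$, and
put $\theta_i=\sqrt\tau\,\sigma_i/\sigma$. For $\mathbf m\in\{0,\dots,K\}^\Omega$, set
\[
 f_{\mathbf m}=\prod_{i\in\Omega}\frac{u_i^{m_i}}{\sqrt{m_i!}},\qquad
 c_{\mathbf m}=\prod_{i\in\Omega}\frac{\theta_i^{m_i}\mathrm{He}_{m_i}(g_i)}{\sqrt{m_i!}},\qquad
 \W=\mathbf c\mathbf c^T .
\]
By orthogonality, $\E\W=\diag(\prod_i\theta_i^{2m_i})\preceq\diag(\tau^{\sum_im_i})$, so
Lemma~\ref{trace} applies. By Definition~\ref{hermite}, for each $\X$,
\[
 \lim_{K\to\infty}\frac{(\mathbf c^T\mathbf f)^2}{\|\mathbf f\|^2}
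 =\exp\sum_{i\in\Omega}\big(2\theta_ig_iu_i-(1+\theta_i^2)u_i^2\big).
\]
The supremum of these limits is at most the lower limit of the suprema. The claim
follows from Fatou's lemma and $\theta_i^2\le\tau$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{gauss}
Suppose that (i), (ii) and \eqref{obs} hold, with $\Ns_i\sim N(0,\sigma_i^2)$,
$\sigma_i\le\sigma$ and $\sigma>0$. Take $\ell(y,x)=\frac12(y-x)^2$, $D=\hat N\ln(3N)$ and
$b=\sqrt{10}\,\sigma$. There is a random variable $Z$ with $\E e^Z\le6$ such that, for every
$\lambda>0$, every $R$ and every feasible $\A$,
\begin{equation}\label{path}
 \frac14d_b(\cp\A)+\Big(\frac\lambda{5\sigma^2}-D\Big)\|\A^{(N)}\|_{2,0}
 \le\frac{G(\A)-F(\X^*)}{5\sigma^2}+Z .
\end{equation}
For $\lambda=5\sigma^2D$ and $\widehat\X=\cp{\widehat\A}$, this has the following consequences.

\textbf{(a)} Let the sampling be uniform and $r=\rank\X^*\le R$. For $t>0$, with
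probability at least $1-6e^{-t}$, every $\widehat\A\in\mathbb L$ satisfies \eqref{new} with
$\mathbb S=\{i:|\widehat\X_i-\X_i^*|>b\}$. Moreover, for every choice of
$\widehat\A\in\mathbb L$ and every $h>0$,
\begin{equation}\label{trunc}
 \frac1P\,\E\sum_{i\in\I}\min\{(\widehat\X_i-\X_i^*)^2,h^2\}
 \le(40\sigma^2+4h^2)\,\ln(3N)\,\frac{r\hat N+1}{l}.
\end{equation}

\textbf{(b)} For arbitrary $\X^*$ and $(\rho_i)$, every $\delta$-solution $\widehat\A$ satisfies
\[
 \E\,d_b(\widehat\X)\le\inf_{\X\in\T_R}\Big\{\frac2{5\sigma^2}\sum_{i\in\I}\rho_i(\X_i-\X^*_i)^2
 +4D\rank\X\Big\}+\frac{4\delta}{5\sigma^2}+4\ln6 .
\]
\end{theorem}
\begin{proof}
Put $\Delta=\X-\X^*$ and
\[
 U_1(\X)=\frac12d_b(\X)-\frac{\|\Delta_\Omega\|^2}{10\sigma^2},\qquad
 U_2(\X)=\frac{2\langle\Ns_\Omega,\Delta_\Omega\rangle}{5\sigma^2}-\frac{\|\Delta_\Omega\|^2}{10\sigma^2}.
\]
Take $\tau=2/3$. Since $\ln(5/3)>1/2$, Lemma~\ref{sampling} gives
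$\E\sup_{\T_k}e^{U_1}\le\Lambda_k(2/3)$. Lemma~\ref{noise} with $\kappa=\sqrt6/(10\sigma)$ gives
the same bound for $U_2$. By convexity of the exponential, the bound also holds for
\[
 U(\X):=\frac{U_1(\X)+U_2(\X)}2=\frac14d_b(\X)-\frac{F(\X)-F(\X^*)}{5\sigma^2}.
\]
Here we used $F(\X)-F(\X^*)=\frac12\|\Delta_\Omega\|^2-\langle\Ns_\Omega,\Delta_\Omega\rangle$.
Let $Z=\sup_{k\ge0}\sup_{\X\in\T_k}\{U(\X)-kD\}$. Then $\E e^Z\le6$ by \eqref{sumk}, and
\eqref{path} follows by taking $\X=\cp\A$ and $k=\|\A^{(N)}\|_{2,0}$. Note that
$\Pr(Z>t)\le6e^{-t}$ and $\E Z\le\ln6\le\ln(3N)$.

For $\lambda=5\sigma^2D$ and $\widehat\A\in\mathbb L$, inequality \eqref{path} gives
$d_b(\widehat\X)\le4(rD+Z)$. Lemma~\ref{convert} now yields (a). For (b), insert
$G(\widehat\A)\le F(\X)+\lambda\rank\X+\delta$ into \eqref{path}, and take expectations using
$\E[F(\X)-F(\X^*)]=\frac12\sum_i\rho_i\Delta_i^2$.
\end{proof}

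To compare with \eqref{old} in the same loss, we specialize to bounded tensors.

\begin{corollary}\label{bounded}
In Theorem~\ref{gauss}(a), suppose also that $\|\X^*\|_\infty\le L$. Let $\widetilde\X$ be
$\widehat\X$ with its entries clipped to $[-L,L]$. Then
\[
 \frac{\E\|\widetilde\X-\X^*\|^2}P\le(40\sigma^2+16L^2)\,\ln(3N)\,\frac{r\hat N+1}l .
\]
If $\widehat\A\in\mathbb L$ is chosen with $\|\widehat\X\|_\infty\le2L$, then the same bound holds
for $\widehat\X$ itself, with $36L^2$ in place of $16L^2$.
\end{corollary}
\begin{proof}
We have $|\widetilde\X_i-\X_i^*|\le\min\{|\widehat\X_i-\X_i^*|,2L\}$. Apply \eqref{trunc} with
$h=2L$ for the first claim and $h=3L$ for the second.
\end{proof}

\begin{remark}
Induction on $N\ge2$ gives $(3N)^{5/3}\le4(2^{N+1}-1)$, and hence
$\Gamma\ge\frac53\ln(3N)$. So both bounds of Corollary~\ref{bounded} are always at most the
first term of \eqref{old}. Their ratio to it is
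$O\big(\ln N/(N+\ln n_{\max}+\ln R)\big)$. No bound on the factors is needed, and $L$ is not
used to choose $\lambda$. In view of \eqref{new}, the term in $L^2$ is only the cost of the
exceptional entries.
\end{remark}

Inequality \eqref{path} also controls the estimated rank.

\begin{corollary}
In Theorem~\ref{gauss}, let $r=\rank\X^*\le R$, $t>0$ and $\lambda=5\sigma^2\mu$ with
$\mu>(r+1)D+t$. With probability at least $1-6e^{-t}$, every $\A\in\mathbb L$ has
$\|\A^{(N)}\|_{2,0}\le r$. Suppose in addition that $d_b(\X)\ge4\mu(r-k+1)$ for all $k<r$
and $\X\in\T_k$. Then, on the same event, every $\A\in\mathbb L$ has $\|\A^{(N)}\|_{2,0}=r$ and
$d_b(\cp\A)\le4(rD+t)$.
\end{corollary}
\begin{proof}
Put $k=\|\A^{(N)}\|_{2,0}$. On $\{Z\le t\}$, inequality \eqref{path} gives
$\frac14d_b(\cp\A)+(\mu-D)k\le\mu r+t$. If $k\ge r+1$, this forces $\mu\le(r+1)D+t$, a
contradiction. If $k<r$, it gives $\frac14d_b(\cp\A)\le\mu(r-k)+kD+t<\mu(r-k+1)$, which
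the additional hypothesis excludes. For $k=r$ it is the stated bound.
\end{proof}

\begin{remark}
There is also a statement for exact data under uniform sampling. In
Lemma~\ref{sampling}, take $\tau=2/3$, keep only the tensors with $\X_\Omega=\X^*_\Omega$, and
let $b\downarrow0$. By monotone convergence and Markov's inequality, with probability at
least $1-3e^{-t}$, every completion of rank at most $r$ equals $\X^*$ on all but
$2(rD+t)/\rho$ entries.
\end{remark}

\section{Optimality of the error bound}
In this section the sampling is uniform and the noise is i.i.d.\ $N(0,\sigma^2)$. An
estimator is any measurable function $\widehat\X$ of $(\Omega,\Y_\Omega)$. It may depend on
$r$, $\sigma$, $\rho$ and $h$.

\begin{theorem}\label{lower}
\textbf{(a)} Let $\rho\le1/2$, $\sigma\ge0$, $h>0$ and $1\le r\le P/(2n_{\max})$. For every
estimator there is $\X^*\in\T_r$, with entries in $\{0,\pm h\}$, such that
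\[
 \frac1P\,\E\,\big|\{i:|\widehat\X_i-\X_i^*|\ge h\}\big|
 \ge\frac1{80}\min\Big\{1,\ \Big(1+\frac{\sigma^2}{h^2}\Big)\frac{rn_{\max}}l\Big\}.
\]

\textbf{(b)} Let $N\ge256$, let $n_1=\dots=n_N=n\ge4$ be even, and let $\sigma>0$ and
$l\ge2^NNn\ln N$. For every estimator there is $\X^*\in\T_1$ such that
\[
 \frac1P\,\E\sum_{i\in\I}\min\{(\widehat\X_i-\X_i^*)^2,4\sigma^2\}\ge\frac{\sigma^2\hat N\ln N}{512\,l}.
\]
\end{theorem}
\begin{proof}
We prove (a) by Assouad's method \cite{Tsy}, with a block construction of the kind used
for matrices in \cite{KLT}. Part (b) is proved in Appendix~\ref{appB}.

Assume $n_1=n_{\max}$, and put $m=P/n_1$ and
\[
 q=\min\Big\{\frac m{2r},\ \frac1\rho\max\Big(1,\frac{\sigma^2}{4h^2}\Big)\Big\}\in[1,m).
\]
Let $p_1=1$ and $p_j=n_2\cdots n_j$. Choose $j\in\{2,\dots,N\}$ with $p_{j-1}\le q<p_j$, and
set $s=\lfloor q/p_{j-1}\rfloor$ and $q'=sp_{j-1}\in[q/2,q]$. Consider the boxes
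\[
 [n_2]\times\dots\times[n_{j-1}]\times I\times\{i_{j+1}\}\times\dots\times\{i_N\},
\]
where $I$ runs over $\lfloor n_j/s\rfloor$ disjoint subsets of $[n_j]$ of size $s$. These
boxes are disjoint and have $q'$ elements each. Their number is
$\lfloor n_j/s\rfloor m/p_j\ge m/(2q')\ge r$. Select $r$ of them, $B_1,\dots,B_r$, and let
\[
 \X^*=h\sum_{c=1}^r\mathbf z_c\circ\mathbf 1_{B_c},
\]
with $\mathbf z_c$ independent and uniform on $\{\pm1\}^{n_1}$. The indicator of a box has
rank one, so $\X^*\in\T_r$.

Fix one of the $rn_1$ cells $\{i_1\}\times B_c$ and the signs of all other cells. Let
$Q_\pm$ be the laws of the data under the two signs of this cell. If $q'\le1/\rho$, the
cell is unobserved with probability $(1-\rho)^{q'}\ge1/4$, so the total variation distance
satisfies $\mathrm{TV}(Q_+,Q_-)\le3/4$. Otherwise $q'\le\sigma^2/(4\rho h^2)$. The
Kullback--Leibler divergence is then $2\rho q'h^2/\sigma^2\le1/2$, and Pinsker's inequality
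$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives $\mathrm{TV}(Q_+,Q_-)\le1/2$.

Every real number is at distance at least $h$ from one of $\pm h$. So each entry of the
cell is wrong by at least $h$ with probability at least $\frac12(1-\mathrm{TV})\ge\frac18$,
averaged over the sign. Averaged over all signs, the expected number of such entries is
at least $rn_1q'/8\ge rn_1q/16$. Some choice of signs attains this value. The claim
follows from $\max(1,y/4)\ge(1+y)/5$ for $y\ge0$.
\end{proof}

\begin{remark}
By (a), the worst-case value of the left side of \eqref{trunc} is at least
$\frac1{80}\min\{h^2,(\sigma^2+h^2)rn_{\max}/l\}$ for every estimator. That left side never
exceeds $h^2$, and $\hat N\le Nn_{\max}$. Hence, in the range of (a), a single solution of
\eqref{model} is minimax for all $h$ at once, up to a factor $O(N\ln N)$ that depends only
on the order. Taking $h$ large shows that a fraction of order $rn_{\max}/l$ of the entries
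can be arbitrarily wrong, even without noise. Taking $h^2=\sigma^2rn_{\max}/l$ shows that a
constant fraction of the entries can have squared error at least $\sigma^2rn_{\max}/l$.
Thus both parts of \eqref{new} have the right order. Part (b) shows that the factor
$\ln(3N)$ in \eqref{trunc} cannot be replaced by $o(\ln N)$.
\end{remark}

\section{Conclusions}
We showed that the continuous group-sparse CP model recovers an arbitrary tensor of
unknown rank at the parametric rate outside a small set of entries. For each fixed
order, the rate and the size of that set are both optimal. The regularization parameter
depends only on the noise level and the dimensions. The result strengthens the Gaussian
bound of \cite{CBWW} and extends to unequal sampling, heavy tails and outliers.

Two limits of scope should be noted. First, Assumption (iii) differs from the bounded
Kullback--Leibler condition of \cite[Theorem 4.1]{CBWW}, so Theorem~\ref{general} does not
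cover every likelihood allowed there for the discretized model. Second, like
\eqref{old}, our bounds concern points with a small objective value. They do not assert
that a local algorithm reaches such a point.

\appendix
\section{The proof of Corollary \ref{examples}}\label{appA}
We first give a criterion for (iii), dropping the index $i$. Suppose that $\alpha,\beta$ are
integrable functions of the observation, and put $M=(\alpha^2+\beta^2)^{1/2}$. Assume that
\begin{equation}\label{crit}
 \eta\psi(u)\ge\frac{\beta u^2-\alpha u}{1+u^2}\ \text{ for all }u,\qquad
 \E\alpha=0,\qquad\E\Big[\beta-\frac12M^2e^M\Big]\ge\epsilon .
\end{equation}
By the Cauchy--Schwarz inequality, $y=(\alpha u-\beta u^2)/(1+u^2)$ satisfies
$y^2\le M^2\phi(u)$. Hence
\[
 e^{-\eta\psi(u)}\le e^y\le1+y+\tfrac12y^2e^{|y|}\le1+y+\tfrac12M^2e^M\phi(u).
\]
So \eqref{Q} holds with $a=\alpha$ and $v=\beta-\frac12M^2e^M$.

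\textbf{(a)} Take $b=4\sigma$, $\eta=1/(32\sigma^2)$ and $z=\Ns/b$, so that
$\eta\psi(u)=u^2/4-zu/2$. With $\alpha=z/2$ and $\beta=(1-z^2)/4$, we have
\[
 (1+u^2)\eta\psi(u)-(\beta u^2-\alpha u)=\tfrac14u^2(u-z)^2\ge0 .
\]
Here $M=(1+z^2)/4$, so $\frac12M^2e^M\le\frac1{32}e^{1/4}e^{9z^2/4}$. Since $\E e^{4z^2}\le2$,
Jensen's inequality gives $\E z^2\le\frac14\ln2$ and $\E e^{9z^2/4}\le2^{9/16}$. Therefore
\[
 \E\Big[\beta-\frac12M^2e^M\Big]\ge\frac14-\frac{\ln2}{16}-\frac{e^{1/4}2^{9/16}}{32}>\frac18 .
\]
Thus \eqref{crit} holds with $\epsilon=1/8$, and the stated $\lambda$ equals $2D_\epsilon/\eta$.
On $\mathbb L$, inequality \eqref{pathgen} gives $d_b\le80(rD_\epsilon+Z)$, and
$\Pr(Z>t)\le128e^{-t}$.

\textbf{(b)} Consider first the unaltered data. Take $b=10\sigma$, $z=\Ns/b$, $w=u-z$ and
$\alpha_0=2z/(1+z^2)^2$. Then
\[
 \psi(u)=\phi(z-u)-\phi(z)=\frac{u^2-2zu}{(1+z^2)(1+w^2)},
\]
and clearing denominators gives the identity
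\[
 (1+u^2)\psi(u)+\alpha_0u
 =u^2\Big[\frac1{1+z^2}-\frac{3z^2+z^4-2zw}{(1+z^2)^2(1+w^2)}\Big].
\]
As $2|w|\le1+w^2$, the bracket is at least
\[
 \frac1{1+z^2}-\frac{3z^2+z^4+|z|}{(1+z^2)^2}=-1+\frac{2-|z|}{(1+z^2)^2}.
\]
This is at least $6/7$ when $|z|\le1/10$. It is always at least $-33/32$, because
$|z|-2\le z^2/8$ and $(1+z^2)^2\ge4z^2$. Let $\beta_0=6/7$ if $|z|\le1/10$, and
$\beta_0=-33/32$ otherwise. Put $\eta=1/8$, $\alpha=\alpha_0/8$ and $\beta=\beta_0/8$. Symmetry
gives $\E\alpha=0$, and $|\alpha_0|\le1$ gives $M\le3/16$. Hence
\[
 \E\Big[\beta-\frac12M^2e^M\Big]
 \ge\frac18\Big(\frac34\cdot\frac67-\frac14\cdot\frac{33}{32}\Big)-\frac9{512}e^{3/16}>\frac1{40}.
\]
Thus \eqref{crit} holds with $\epsilon=1/40$, and again $\lambda=2D_\epsilon/\eta$.

Since $0\le\ell\le1$, altering $o$ observations changes $F(\X)-F(\X^*)$ by at most $2o$, for
every $\X$. So each point of the altered level set satisfies
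$G(\A)-F(\X^*)\le\lambda r+2o$ for the unaltered data. By \eqref{pathgen}, it has
$d_b\le400(rD_\epsilon+o/8+Z)$, and $\Pr(Z>t)\le640e^{-t}$. \hfill$\square$

\section{The proof of Theorem \ref{lower}(b)}\label{appB}
A factor $\ln N$ is familiar from fully observed spiked tensor models \cite{PWB}. We use
a packing with small entries, so that this factor survives truncation of the loss.

Put $q=\lfloor\sqrt N\rfloor\ge16$, $m=Nn/2$ and $\Theta=\frac m4\ln q$. Since
$N^{1/3}\le q\le N^{1/2}$, we have $Nn\ln N/24\le\Theta\le Nn\ln N/16$. A Hamming ball of
radius $m/2$ in $[q]^m$ has at most $2^mq^{m/2}\le q^{3m/4}$ points. A greedy choice
therefore gives a set $\mathbb K\subseteq[q]^{N\times(n/2)}$ with $\ln|\mathbb K|\ge\Theta$, any
two of whose elements differ in at least $m/2$ positions. For $c\in\mathbb K$, put
$\vartheta_{jp}=\pi c_{jp}/(2q)$ and
\[
 \mathbf a^{(j)}_c=\sqrt{2/n}\,(\cos\vartheta_{jp},\sin\vartheta_{jp})_{p\le n/2},\qquad
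 \X^c=\gamma\,\mathbf a_c^{(1)}\circ\dots\circ\mathbf a_c^{(N)},\qquad
 \gamma^2=\frac{\sigma^2\Theta}{2\rho}.
\]
The factors are unit vectors, and
$\|\X^c\|_\infty^2\le2^N\gamma^2/P=2^N\sigma^2\Theta/(2l)\le\sigma^2$.

For $c\ne c'$, the inner product of the $j$th factors is
$1-\frac2n\sum_p(1-\cos(\vartheta_{jp}-\vartheta'_{jp}))\in[0,1]$. Each differing position
contributes at least $1-\cos(\pi/2q)\ge q^{-2}$ to the sum. Using $1-y\le e^{-y}$, we get
\[
 \langle\X^c,\X^{c'}\rangle\le\gamma^2e^{-N/(2q^2)}\le\gamma^2e^{-1/2},\qquad
 \|\X^c-\X^{c'}\|^2\ge\tfrac34\gamma^2 .
\]

The Kullback--Leibler divergence of the law of the data under $\X^c$ from its law under
the zero tensor is $\rho\gamma^2/(2\sigma^2)=\Theta/4$. By Fano's inequality \cite{Tsy}, for
uniformly random $c$, every decoder errs with probability at least
$1-(\Theta/4+\ln2)/\Theta\ge1/2$. Clip $\widehat\X$ to $[-\sigma,\sigma]$, call the result
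$\widetilde\X$, and decode by the nearest $\X^c$. A decoding error implies
$\|\widetilde\X-\X^c\|^2\ge3\gamma^2/16$. Also,
$|\widetilde\X_i-\X_i^c|\le\min\{|\widehat\X_i-\X_i^c|,2\sigma\}$. Hence, for some $c$,
\[
 \E\sum_{i\in\I}\min\{(\widehat\X_i-\X_i^c)^2,4\sigma^2\}\ge\frac{3\gamma^2}{32}
 \ge\frac{\sigma^2Nn\ln N}{512\rho}.
\]
Dividing by $P$ and using $Nn\ge\hat N$ proves the claim. \hfill$\square$

\end{document}
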